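\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Cov}{cov}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Gaussian fluctuations without geometric assumptions: Berry--Esseen bounds, bias and variance for shrinkage estimators of covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
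\maketitle

\begin{abstract}
Many regularized procedures depend on the data through a form $x\tp(\cS+A)^{-1}x$, where $\cS$ is a sample covariance matrix. El Karoui and K\"osters proved that this form concentrates whenever the observations are independent and their one-dimensional projections have bounded moments.

We show that hypotheses of the same kind determine the law of the fluctuations. If the projections have $q>4$ bounded moments, the form is asymptotically Gaussian, and we compute its mean and variance. Nothing is assumed about the dependence between coordinates or the concentration of quadratic forms. For non-degenerate i.i.d.\ data in proportional dimension, the Berry--Esseen rate is $n^{-(q-4)/4}$ for $4<q\le6$. This rate is optimal, and the central limit theorem fails at $q=4$.

The mean contains a correction of the same order as the fluctuations. It is negligible for independent signs, but not for quadratic features.
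\end{abstract}

\section{Introduction}

When the number $p$ of variables is comparable to the number $n$ of observations, the sample covariance matrix is usually shrunk towards a fixed target before it is inverted. This paper is about the resulting statistic
\[
f=x\tp(\cS+A)^{-1}x,\qquad \cS=\frac1n\sum_{i=1}^nR_i^2X_iX_i\tp ,
\]
where the $X_i\in\R^p$ are independent, and the scalars $R_i$, the vector $x$ and the matrix $A\succeq tI$, $t>0$, are deterministic. Such forms, and their variants with two inverses, occur in several places.
\begin{enumerate}
\item In discriminant analysis, $f$ is a regularized squared Mahalanobis distance.
\item In portfolio optimization, $1/f$ is the estimated risk of the minimum variance allocation.
\item In ridge regression, the squared bias is a quadratic form in $(\cS+A)^{-2}$.
\end{enumerate}

Put $b_L(k;X_i)=\sup_{|u|=1}\E|u\tp X_i|^k$. The main theorem of El Karoui and K\"osters \cite[Section 2.2 and Theorem 3.1]{EK} states that, for centered $X_i$, $|x|=1$ and $k\ge2$,
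\begin{equation}\label{eq:EK}
\E|f-\E f|^k\le\frac{c_k}{t^{2k}}\Bigg[\bigg(\sum_i\frac{R_i^4b_L(4;X_i)}{n^2}\wedge t^2\bigg)^{k/2}+\sum_i\frac{R_i^{2k}b_L(2k;X_i)}{n^k}\wedge t^k\Bigg].
\end{equation}
Only linear forms in the observations enter this bound. Those authors suggest, by comparison with Gaussian data, that $n^{-1/2}$ is the true size of the fluctuations, and they leave limit laws aside. To identify $\E f$ to first order they add a geometric assumption, namely concentration of the quadratic forms $X_i\tp MX_i$.

Later work has greatly refined the first order theory under assumptions of that geometric type. Knowles and Yin \cite{KY} proved anisotropic local laws for linear images of independent coordinates. Louart and Couillet \cite{LC} and Chouard \cite{Cho} treated concentrated vectors, and dimension-free equivalents are given in \cite{CM,MS}. The most general results we know are the moment bounds of Louart \cite{Lou} and the local laws of Fan, Ma, Paquette and Wang \cite{FMPW} and Ma and Misiakiewicz \cite{MM}. They require control of quadratic forms, and they bound the error without giving its law. For the limiting eigenvalue distribution under bounded fourth moments of projections, see Boedihardjo \cite{Boe}.

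Central limit theorems for forms like $f$ are due to Bai, Miao and Pan \cite{BMP}, Pan and Zhou \cite{PZ} and Yang \cite{Yang}. These are the results closest to ours. They concern observations that are linear images of vectors with independent entries. So do the limit theorems for weighted traces in \cite{LLW} and the Berry--Esseen bounds for eigenvalue statistics in \cite{CHBH}.

We prove that, for $f$, none of this structure is needed. Bounds on $b_L(q;X_i)$ for one $q>4$ give asymptotic normality, an optimal Berry--Esseen inequality, and formulas for the mean and the variance. The observations need not be centered or identically distributed, and $p$ is arbitrary. In particular, the upper bound \eqref{eq:EK} is replaced by an asymptotic equality. Our formulas are for a fixed amount of shrinkage; we do not treat the local spectral scales of \cite{KY,FMPW,MM,Yang}.

Section 2 states the results and explains where they come from. Section 3 contains the proofs. Section 4 gives statistical consequences and an example, and Section 5 concludes.

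\section{Strategy and statement of the main results}

Put $Y_i=R_iA^{-1/2}X_i$. After replacing $x$ by $A^{-1/2}x$ and rescaling it, we may assume that
\[
f=x\tp Gx,\qquad G=\Big(I+\frac1n\sum_iY_iY_i\tp\Big)^{-1},\qquad |x|=1 .
\]
Unless stated otherwise, $4<q\le6$ and $m=q/2$. If more moments are available, one takes $q=6$. Let $\lambda_1,\dots,\lambda_n$ be numbers such that
\[
\|u\tp Y_i\|_q^2\le n\lambda_i|u|^2\quad(u\in\R^p),\qquad\text{and put}\quad\tau^2=\sum_i\lambda_i^2 .
\]
One can always take $\lambda_i=R_i^2\,b_L(q;X_i)^{2/q}/(nt)$.

\subsection{Quadratic forms in shrunken inverses are essentially Gaussian}

Let $\Phi$ be the distribution function of a standard normal variable $N$. For a random variable $F$ of variance $\sigma^2>0$, let $d_K(F)=\sup_z|\P(F-\E F\le\sigma z)-\Phi(z)|$.

\begin{theorem}\label{thm:BE}
Let $Y_1,\dots,Y_n$ be independent and $\sigma^2=\Var f>0$. For all $n$ and $p$,
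\begin{equation}\label{eq:BE}
d_K(f)\le C_q\bigg(\frac{\sum_i\lambda_i^m}{\sigma^m}+\frac{\tau^m}{\sigma^2}\bigg).
\end{equation}
\end{theorem}

We prove this in a wider form, Theorem \ref{thm:general}. That theorem also covers $x\tp GMGx$, smooth matrix functions $x\tp\varphi(\cS+A)x$, and linear combinations involving different vectors, targets and subsamples.

\subsection{Their mean and variance}

For the asymptotic results we assume that, for a fixed $K\ge1$,
\begin{equation}\tag{M}\label{M}
\frac1n\sum_i(n\lambda_i)^m\le K^m .
\end{equation}
This holds if $t$ is bounded below and $n^{-1}\sum_i|R_i|^qb_L(q;X_i)$ is bounded.

Let $J$ be uniform on $\{1,\dots,n\}$. Given $J=i$, let $Y$ have the law of $Y_i$. We take $(J,Y)$ independent of the sample, and we let $(J',Z)$ be a further independent copy. Let $Q$ be the positive definite solution of
\begin{equation}\label{eq:Q}
Q^{-1}=I+\E\,\hat Y\hat Y\tp,\qquad\hat Y=\frac{Y}{\sqrt{1+Y\tp QY/n}} .
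\end{equation}
Define
\[
a(Y)=x\tp Q\hat Y,\qquad k(Y,Z)=\frac{\hat Y\tp Q\hat Z}{\sqrt n},\qquad(\cK\psi)(Y)=\E\big[k(Y,Z)^2\psi(J',Z)\mid Y\big].
\]
Lemma \ref{lem:first} shows that $Q$ exists and is unique, and that $\cK$ is a strict contraction on the square integrable functions of $(J,Y)$. We can therefore set $h=(1-\cK)^{-1}a^2$ and
\begin{equation}\label{eq:bv}
\boxed{\ \beta=\E\big[a(Y)\,k(Y,Z)^3\,a(Z)\big],\qquad v=\frac1n\sum_i\Var h(Y_i)+2\,\E\big[a^2(h-a^2)\big].\ }
\end{equation}

\begin{theorem}\label{thm:mv}
Let $Y_1,\dots,Y_n$ be independent and satisfy \eqref{M}. Then $0\le\beta,v\le C(K)$. As $n\to\infty$, uniformly in $p$, $x$ and the laws of the $Y_i$,
\[
\E f=x\tp Qx+\frac{\beta}{\sqrt n}+o(n^{-1/2}),\qquad n\Var f=v+o(1),
\]
and the L\'evy distance between the law of $\sqrt n(f-x\tp Qx)$ and $\mathcal N(\beta,v)$ tends to $0$.

If moreover $k\ge2$ and \eqref{M} also holds with some exponent $q'>2k$ in place of $q$, then
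\begin{equation}\label{eq:mom}
\E|f-\E f|^k=n^{-k/2}\big(v^{k/2}\,\E|N|^k+o(1)\big).
\end{equation}
\end{theorem}

In the usual i.i.d.\ setting the variance never degenerates. Thus $n^{-1/2}$ is the exact order of the fluctuations for every distribution in the following class.

\begin{theorem}\label{thm:rate}
Consider i.i.d.\ observations such that
\begin{equation}\label{eq:iid}
\sup_{|u|=1}\|u\tp Y_1\|_q^2\le K,\qquad\E Y_1Y_1\tp\succeq K^{-1}I,\qquad K^{-1}\le p/n\le K .
\end{equation}
\begin{enumerate}
\item[(a)] Let $4<q\le6$. There are $c,C,n_0>0$, depending only on $K$ and $q$, such that $v\ge c$ and
\[
d_K(f)\le Cn^{-(q-4)/4}\qquad(n\ge n_0).
\]
\item[(b)] Let $4\le q\le6$. There is a sequence of centered models satisfying \eqref{eq:iid} with a fixed $K$, for which the Kolmogorov distance from the law of $f$ to every normal law is at least $cn^{-(q-4)/4}$ for all large $n$, with $c>0$.
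\end{enumerate}
\end{theorem}

By part (b), bounded fourth moments do not imply asymptotic normality, although they give the variance bound in \eqref{eq:EK}.

\subsection{Heuristics}

This subsection is only a guide, and the proofs do not rely on it. Adding an observation $Y$ to the sample lowers $f$ by
\[
\frac1n\,\frac{(Y\tp Gx)^2}{1+Y\tp GY/n}.
\]
The standard argument freezes $G$ and uses the randomness of $Y$ to replace the denominator by a constant. This is where geometric assumptions enter. We freeze $Y$ instead. Then $Y\tp GY/n$ is a form of the kind controlled by \eqref{eq:EK}, so the denominator is close to a deterministic function of $Y$. This leads to \eqref{eq:Q}. It also makes the conditional variances in Stein's method smooth functions of vectors like $Gx$, and such functions concentrate.

The same exchange of roles gives the variance. The decrease in $f$ is about $b^2/n$, where $b=\hat Y\tp Gx$. For frozen $Y$, the variable $b$ is $\sqrt n$ times a bilinear form in $G$. It is therefore nearly Gaussian, by the central limit theorem just obtained. Its mean is about $a(Y)$ and its second moment is about $h(Y)$, so Wick's formula supplies the fourth moments that make up $v$. Finally, $\beta$ comes from the covariance between $Y\tp Gx$ and the denominator.

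\section{Results and proofs}

\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_s$ for the $L^s$ norm. The transpose $\tp$ involves no conjugation. The symbols $\E_i$, $\P_i$ and $\Cov_i$ refer to integration in the $i$th variable only. Constants depend only on $q$ in Theorem \ref{thm:general} and the two lemmas before it. They may also depend on $K$ when \eqref{M} is assumed.

\subsection{Setup}\label{sec:setup}

Let $\omega_1,\dots,\omega_n$ be independent random elements and $\mathcal F_j=\sigma(\omega_1,\dots,\omega_j)$. We use the consequence of Burkholder's inequality given in \cite[Lemma 3.1]{EK}. If $W$ and $W_j$ are functions of $\omega$, and $W_j$ does not depend on $\omega_j$, then for $k\ge2$
\begin{equation}\label{eq:ES}
\E|W-\E W|^k\le c_k\Big(\E\Big[\sum_j\E\big(|W-W_j|^2\mid\mathcal F_{j-1}\big)\Big]^{k/2}+\sum_j\E|W-W_j|^k\Big).
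\end{equation}
In particular, if $\E_j|W-W_j|^k\le\lambda_j^k$ for all $j$, then $\|W-\E W\|_k\le C_k\tau$. We also use the Efron--Stein inequality $\Var W\le\sum_j\E|W-W_j|^2$.

For a matrix $H$ and $y\in\R^p$, put $w_H(y)=1/(1+y\tp Hy)$. Let $B$ be a deterministic complex symmetric matrix and $0<\theta\le1$. Call $(B,\theta)$ \emph{admissible} if, for every real $P\succeq0$, the inverse $H=(B+P)^{-1}$ exists and
\begin{equation}\label{eq:adm}
\|H\|\le\theta^{-1},\qquad|w_H(y)|\,(1+|Hy|^2)\le\theta^{-1}\quad(y\in\R^p).
\end{equation}
We need two examples.
\begin{itemize}
\item If $\re B\succeq\theta I$, then $\|H\|\le\theta^{-1}$ and $\re y\tp Hy\ge\theta|Hy|^2$, so \eqref{eq:adm} holds. This includes $(I,1)$.
\item Let $B=A-zI$ with $A\succeq0$ real and $z\notin\R$. Then $\|H\|\le1/|\im z|$ and $\im y\tp Hy=|Hy|^2\im z$. The spectral theorem also gives $|\im(z+zy\tp Hy)|\ge|\im z|$. Hence \eqref{eq:adm} holds with $\theta=|\im z|/(1+|z|)$.
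\end{itemize}

A \emph{form} is a random variable
\[
\theta^9\re x\tp Gx,\qquad G=\Big(B+\sum_ir_ir_i\tp\Big)^{-1},
\]
where $(B,\theta)$ is admissible, $x\in\C^p$ is deterministic with $|x|\le1$, and $r_i=r_i(\omega_i)\in\R^p$ satisfies
\begin{equation}\label{eq:lin}
\|u\tp r_i\|_q^2\le\lambda_i|u|^2 .
\end{equation}
If \eqref{eq:lin} holds for real $u$, it holds for complex $u$, by the triangle inequality in $L^m$. A \emph{mixture} is the average of a measurable family of forms under a probability measure. The forms in a mixture share the $\omega_i$ and the $\lambda_i$, but $B$, $\theta$, $x$ and the maps $r_i$ may vary.

The statistic $f$ is a form, with $B=I$, $\theta=1$ and $r_i=Y_i/\sqrt n$. A complex coefficient of modulus at most $1$ can be absorbed into $x$. Hence the following are also mixtures, up to a constant factor.
\begin{itemize}
\item Linear combinations of forms, and so, by polarization, bilinear forms $u\tp Gx$.
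\item The variable $x\tp GMGx$, for $B=I$, real $x$ and real symmetric $M$ with $\|M\|\le1$. It is minus the derivative at $\zeta=0$ of $x\tp(I+\zeta M+\sum r_ir_i\tp)^{-1}x$. Apply Cauchy's formula on $|\zeta|=1/2$, with $\theta=1/2$.
\item The variable $x\tp\varphi(\cS+A)x$, for real $x$, $A\succeq0$ and real $\varphi\in C_c^{10}(\R)$. Here $r_i=R_iX_i/\sqrt n$, and the factor depends on $\varphi$. Indeed, the Helffer--Sj\"ostrand formula \cite[Section 2.2]{Dav} writes $\varphi(\cS+A)$ as the integral of $(\cS+A-zI)^{-1}$ against a compactly supported density on $\C$ of modulus at most $C_\varphi|\im z|^9$.
\end{itemize}

Let $G_j$ be $G$ with $r_j$ replaced by $0$. The rank-one update formulas are
\begin{equation}\label{eq:SM}
G=G_j-w_{G_j}(r_j)\,G_jr_jr_j\tp G_j,\qquad Gr_j=w_{G_j}(r_j)\,G_jr_j .
\end{equation}
To each form we attach the vectors $g=\theta^3Gx$ and $g_j=\theta^3G_jx$, which lie in the unit ball.

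\subsection{Efron--Stein aspects}

\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item[(a)] For deterministic $u,u'$ in the unit ball, $\|u\tp(G-G_j)u'\|_m\le\theta^{-3}\lambda_j$ and $\|u\tp(G-\E G)u'\|_m\le C\theta^{-3}\tau$.
\item[(b)] For every $y\in\R^p$, whatever its length, $\|w_G(y)-\E w_G(y)\|_m\le C\theta^{-3}\tau$.
\item[(c)] Let $g,\tilde g$ be the vectors attached to two forms. Let $\Theta$ be a real function on the product of the unit balls, whose real gradient is bounded by $L$ and is $L$-Lipschitz. Then $\Var\Theta(g,\tilde g)\le CL^2\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:SM} and \eqref{eq:adm}, $|u\tp(G-G_j)u'|\le\theta^{-1}|r_j\tp G_ju|\,|r_j\tp G_ju'|$. Under $\E_j$ this has $L^m$ norm at most $\theta^{-3}\lambda_j$. Apply \eqref{eq:ES}. This is the argument of \cite{EK}.

(b) We have
\[
w_G(y)-w_{G_j}(y)=w_G(y)\,w_{G_j}(r_j)\,w_{G_j}(y)\,(r_j\tp G_jy)^2 .
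\]
Under $\E_j$ its $L^m$ norm is at most $\theta^{-2}\lambda_j|w_{G_j}(y)||G_jy|^2\le\theta^{-3}\lambda_j$. Apply \eqref{eq:ES}.

(c) We have $g-g_j=-\theta^3w_{G_j}(r_j)(r_j\tp G_jx)G_jr_j$. By \eqref{eq:adm},
\begin{equation}\label{eq:gdiff}
|u\tp(g-g_j)|\le\theta^2|r_j\tp G_jx|\,|r_j\tp G_ju|,\qquad|g-g_j|\le\theta^2|r_j\tp G_jx| .
\end{equation}
If $u$ does not depend on $\omega_j$, it follows that $\E_j|u\tp(g-g_j)|^2\le\lambda_j^2|u|^2$. Also $\E_j|g-g_j|^4\le\lambda_j^2$. The same bounds hold for $\tilde g$.

Expand $\Theta$ to first order at $(g_j,\tilde g_j)$. The gradient at this point does not depend on $\omega_j$, so the first bound controls the linear term. The second controls the remainder. Thus $\E_j|\Theta(g,\tilde g)-\Theta(g_j,\tilde g_j)|^2\le CL^2\lambda_j^2$, and the Efron--Stein inequality applies.
\end{proof}

The lemma also applies to the matrices $G_i$, since $r_i=0$ is allowed.

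Let $F$ be a mixture of variance $\sigma^2$. Let $F_i$ be obtained by setting $r_i=0$ in each of its forms, and put $\Delta_i=F-F_i$. By \eqref{eq:SM}, $\Delta_i$ is an average of variables
\begin{equation}\label{eq:atom}
\xi=-\re\big[\theta^3w_{G_i}(r_i)\,(r_i\tp g_i)^2\big],\qquad|\xi|\le|r_i\tp g_i|^2 .
\end{equation}
Hence $\E_i|\Delta_i|^m\le\lambda_i^m$, and $\sigma\le\tau$.

Let $\omega^*$ be an independent copy of $\omega$, and let $\Delta_i^*$ be $\Delta_i$ evaluated at $(\omega_1,\dots,\omega_i,\omega^*_{i+1},\dots,\omega^*_n)$. Put
\[
e_i=\Delta_i^*-\E_i\Delta_i^*,\qquad T_i=\E_i[e_i\Delta_i]=\Cov_i(\Delta_i^*,\Delta_i).
\]
Then $\E[e_i\mid\omega]=\E[F\mid\mathcal F_i]-\E[F\mid\mathcal F_{i-1}]$ and $\E_ie_i=0$. Therefore
\begin{equation}\label{eq:mart}
F-\E F=\sum_i\E[e_i\mid\omega],\qquad\sum_i\E T_i=\sigma^2,\qquad|T_i|\le\lambda_i^2 .
\end{equation}
The key estimate is that each $T_i$ concentrates on its own.

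\begin{lemma}\label{lem:T}
If $\tau\le1$, then $\E|T_i-\E T_i|\le C\lambda_i^2\tau^{m-2}$.
\end{lemma}

\begin{proof}
Take the pairs $(\omega_j,\omega_j^*)$ as the independent elements in Lemma \ref{lem:conc}. By bilinearity it suffices to treat $\Cov_i(\xi,\tilde\xi)$ for two variables of the type \eqref{eq:atom}.

Put $\bar w(y)=\theta^3\E w_{G_i}(y)$ and $\xi^0=-\re[\bar w(r_i)(r_i\tp g_i)^2]$, and define $\tilde\xi^0$ likewise. The vector $r_i$ is independent of $G_i$. By Lemma \ref{lem:conc}(b), the variable $\theta^3w_{G_i}(r_i)-\bar w(r_i)$ therefore has $L^m$ norm at most $C\tau$. It is bounded by $2$, and $m/(m-2)\ge m$, so its $L^{m/(m-2)}$ norm is at most $C\tau^{m-2}$. H\"older's inequality gives
\[
\|\xi-\xi^0\|_{m/(m-1)}\le C\lambda_i\tau^{m-2},
\]
and the same for $\tilde\xi$. All four variables have $L^m$ norm at most $\lambda_i$. Hence
\[
\E\big|\Cov_i(\xi,\tilde\xi)-\Cov_i(\xi^0,\tilde\xi^0)\big|\le C\lambda_i^2\tau^{m-2}.
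\]
Now $\Cov_i(\xi^0,\tilde\xi^0)$ is the value at $(g_i,g_i,\tilde g_i,\tilde g_i)$ of a deterministic real four-linear map. By \eqref{eq:lin}, this map has norm at most $\lambda_i^2$. Lemma \ref{lem:conc}(c) bounds the standard deviation of $\Cov_i(\xi^0,\tilde\xi^0)$ by $C\lambda_i^2\tau\le C\lambda_i^2\tau^{m-2}$.
\end{proof}

\subsection{On the normal approximation}

\begin{theorem}\label{thm:general}
Inequality \eqref{eq:BE} holds with $f$ replaced by any mixture $F$ of variance $\sigma^2>0$.
\end{theorem}

This contains Theorem \ref{thm:BE}. Combining Stein's method with resampling identities such as \eqref{eq:mart} is an idea of Chatterjee \cite{Cha08}; see \cite{LRP} for the Kolmogorov distance. The self-improving smoothing argument follows Bolthausen \cite{Bol}.

\begin{proof}
Put $\ell_i=\lambda_i/\sigma$, $\eps=\sum_i\ell_i^m+\tau^m/\sigma^2$ and $\delta=d_K(F)$. We may assume $\eps\le1$. Then $\ell_i\le1$, and $\tau\le1$ because $\sigma\le\tau$. Define
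\[
W=\frac{F-\E F}{\sigma},\qquad W_i=W-\frac{\Delta_i}{\sigma},\qquad V_i=\ell_i+\frac{|\Delta_i|+|\Delta_i^*|}{\sigma}.
\]
The variable $W_i$ does not depend on $\omega_i$. Moreover $\E|W_i|\le2$ and $\E_iV_i^m\le(3\ell_i)^m$.

\medskip\noindent$\bullet$ \textbf{Stein's equation.}
Fix $0<\eta\le1$ and $z\in\R$, and put $\psi(s)=\eta^{-1}\int_z^{z+\eta}1\{s\le y\}\,dy$. Then
\begin{equation}\label{eq:smooth}
\delta\le\eta+\sup_z|\E\psi(W)-\E\psi(N)| .
\end{equation}
The equation $\phi'(s)-s\phi(s)=\psi(s)-\E\psi(N)$ has a $C^1$ solution for which $|\phi(s)|$, $|\phi'(s)|$ and $|s\phi(s)|$ are at most $1$. Indeed, these bounds hold when $\psi$ is the indicator of a half-line \cite[Lemma 2.3]{CGS}, and we average over $y$.

Let $\Omega_i=\sup_{|s|\le V_i}|\phi'(W_i+s)-\phi'(W_i)|$. By \eqref{eq:mart},
\[
\E W\phi(W)=\frac1\sigma\sum_i\E\big[e_i(\phi(W)-\phi(W_i))\big],\qquad\E\phi'(W)=\frac1{\sigma^2}\sum_i\E T_i\ \E\phi'(W).
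\]
The $i$th term on the left is $\sigma^{-2}\E[T_i\phi'(W_i)]$, up to an error of at most $\sigma^{-2}\E|e_i\Delta_i|\Omega_i$. The $i$th term on the right is $\sigma^{-2}\E T_i\,\E\phi'(W_i)$, up to an error of at most $\ell_i^2\E\Omega_i$. Since $\ell_i^2+\sigma^{-2}|e_i\Delta_i|\le V_i^2$, Lemma \ref{lem:T} gives
\[
|\E\psi(W)-\E\psi(N)|\le C\tau^m/\sigma^2+\sum_i\E V_i^2\Omega_i .
\]
Next,
\[
|(y+s)\phi(y+s)-y\phi(y)|\le\min\{2,(1+|y|)|s|\}\le2(1+|y|)|s|^{m-2}.
\]
So Stein's equation yields
\[
\Omega_i\le2(1+|W_i|)V_i^{m-2}+\min(1,V_i/\eta)\,1\{|W_i-z|\le\eta+V_i\}.
\]
The first term contributes at most $C\ell_i^m$ to $\E V_i^2\Omega_i$. Therefore
\begin{equation}\label{eq:stein}
|\E\psi(W)-\E\psi(N)|\le C\eps+\sum_i\mathcal E_i,\qquad
\mathcal E_i=\E\big[V_i^2\min(1,V_i/\eta)\,1\{|W_i-z|\le\eta+V_i\}\big].
\end{equation}

\noindent$\bullet$ \textbf{Control of $\mathcal E_i$.}
Put $\Lambda=1+\delta/\eta$ and $u_0=\max(\eta,\ell_i)\le1$. Markov's inequality gives $\P_i(|W-W_i|\le2\ell_i)\ge1/2$. Hence, for $u\ge u_0$,
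\begin{equation}\label{eq:small}
\P(|W_i-z|\le4u)\le2\P(|W-z|\le6u)\le C(u+\delta)\le C\Lambda u .
\end{equation}
We split $\mathcal E_i$ according to the size of $|W_i-z|$.

First, $\E_i[V_i^2\min(1,V_i/\eta)]\le C\min(\ell_i^2,\ell_i^m\eta^{2-m})=C\ell_i^mu_0^{2-m}$. By \eqref{eq:small}, the event $|W_i-z|\le2u_0$ contributes at most $C\Lambda\ell_i^mu_0^{3-m}\le C\Lambda\ell_i^m$.

Second, if $|W_i-z|>2$, the integrand vanishes unless $V_i\ge1$. This event contributes at most $\E V_i^m\le C\ell_i^m$.

The remaining range is covered by the events $2u<|W_i-z|\le4u$, where $u$ runs over $\mathcal D=\{2^ju_0:j\ge0\}\cap(0,1]$. On such an event the integrand is at most
\[
V_i^21\{V_i\ge u\}\le(2V_i-u)_+^2 .
\]
By \eqref{eq:atom}, $2V_i\le\int\zeta\,d\pi$ for a probability measure $\pi$. Here each $\zeta$ is either $6\ell_i$ or a variable $6|r_i\tp g_i|^2/\sigma$ coming from $\Delta_i$ or $\Delta_i^*$. By convexity,
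\[
\E_i(2V_i-u)_+^2\le\rho(u):=\int\E_i(\zeta-u)_+^2\,d\pi .
\]
We need two properties of $\rho$. Since $\sum_{u\in\mathcal D}u(\zeta-u)_+^2\le2\zeta^2\min(\zeta,1)\le2\zeta^m$, we have
\[
\sum_{u\in\mathcal D}u\,\E\rho(u)\le C\ell_i^m .
\]
For the second property, consider $y\mapsto(6|y|^2/\sigma-u)_+^2$ on $\C$. Its gradient is bounded by $C|y|^3/\sigma^2$. Its gradients at $y$ and $y'$ differ by at most $C(|y|^2+|y'|^2)|y-y'|/\sigma^2$. Both bounds are uniform in $u$. By \eqref{eq:lin} and H\"older's inequality, $\E_i(\zeta-u)_+^2$ is thus a function of $g_i$ to which Lemma \ref{lem:conc}(c) applies with $L=C\ell_i^2$. Hence
\[
\|\rho(u)-\E\rho(u)\|_2\le C\ell_i^2\tau .
\]
By \eqref{eq:small} and the Cauchy--Schwarz inequality, the remaining range contributes at most
\[
\sum_{u\in\mathcal D}\E\big[\rho(u)1\{|W_i-z|\le4u\}\big]\le C\sum_{u\in\mathcal D}\big(\Lambda u\,\E\rho(u)+\ell_i^2\tau\sqrt{\Lambda u}\big)\le C\Lambda(\ell_i^m+\ell_i^2\tau).
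\]

\noindent$\bullet$ \textbf{Putting everything together.}
We have $\sum_i\ell_i^2\tau=\tau^3/\sigma^2\le\eps$. So \eqref{eq:smooth} and \eqref{eq:stein} give
\[
\delta\le\eta+C_0\eps(1+\delta/\eta)\qquad(0<\eta\le1).
\]
If $2C_0\eps\le1$, the choice $\eta=2C_0\eps$ yields $\delta\le6C_0\eps$. Otherwise this bound is trivial.
\end{proof}

\begin{corollary}\label{cor:cf}
Under \eqref{M}, for each fixed $u\in\R$ and uniformly over mixtures $F$,
\[
\E\exp\big(\mathrm iu\sqrt n(F-\E F)\big)-\exp\big(-\tfrac12u^2\,n\Var F\big)\to0 .
\]
\end{corollary}

\begin{proof}
Condition \eqref{M} implies
\begin{equation}\label{eq:Mcons}
\sum_i\lambda_i\le K,\qquad\tau\le Kn^{-1/2},\qquad\sum_i\lambda_i^m\le K^mn^{1-m},\qquad\max_i\lambda_i=o(n^{-1/2}).
\end{equation}
Given any sequence of mixtures, pass to a subsequence along which $n\Var F\le K^2$ converges. If the limit is $0$, both terms tend to $1$. Otherwise Theorem \ref{thm:general} gives $d_K(F)=O(n^{1-m/2})\to0$.
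\end{proof}

\subsection{On deterministic equivalents}

From now on \eqref{M} holds, $B=I$, $r_i=Y_i/\sqrt n$, $S=\sum_ir_ir_i\tp$, and all vectors are real. Limits are taken along an arbitrary sequence of models and bounded vectors $x$, so they are uniform in these data. We often use uniform integrability: a sequence that is bounded in $L^s$ and tends to $0$ in probability tends to $0$ in $L^{s'}$ for $s'<s$.

Put $r=Y/\sqrt n$. The triple $(J,Y_J,G_J)$ has the same law as $(J,Y,G_J)$, which lets us write averages over $i$ as expectations. If $u$ is a random vector with $|u|\le1$, independent of $Y$ given $J$, then \eqref{M} gives
\begin{equation}\label{eq:linY}
\|u\tp Y\|_q^2\le K .
\end{equation}
We write $\langle\cdot,\cdot\rangle$ for the inner product of functions of $(J,Y)$, and $\Pi$ for conditional expectation given $J$. For a positive definite matrix $P$, put
\[
\sT_P=\E[w_P(r)YY\tp]\preceq KI,\qquad\Psi(P)=(I+\sT_P)^{-1}.
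\]
Equation \eqref{eq:Q} reads $Q=\Psi(Q)$. It is a matrix version of the Marchenko--Pastur--Silverstein equation \cite{Sil}, and a related equation for row sampling appears in \cite{NLLM}. We use it as a tool and make no claim of novelty for the first order statement that follows.

\begin{lemma}\label{lem:first}
Put $\kappa=K/(1+K)$.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:Q} has a unique positive definite solution, and $(1+K)^{-1}I\preceq Q\preceq I$.
\item[(b)] $\|\E G-Q\|\le Cn^{-1/2}$.
\item[(c)] The operator $\cK$ is self-adjoint and positive semidefinite on $L^2$. Its norms on $L^1$ and $L^2$ are at most $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The positive definite cone is complete in Thompson's metric \cite{Tho},
\[
d_T(P,P')=\log\min\{c\ge1:c^{-1}P'\preceq P\preceq cP'\}.
\]
If $P\preceq cP'$ with $c\ge1$, then $\sT_P\succeq\sT_{P'}/c$. Using the weighted arithmetic--geometric mean inequality, we get
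\[
I+\sT_P\succeq\frac{1+K/c}{1+K}\,(I+\sT_{P'})\succeq c^{-\kappa}(I+\sT_{P'}).
\]
So $\Psi$ is a $\kappa$-contraction. Its values lie between $(1+K)^{-1}I$ and $I$.

(b) From $I=G+SG$ and \eqref{eq:SM} we get $I=\E G+\E[w_{G_J}(r)YY\tp G_J]$. Hence, for deterministic $P$,
\begin{equation}\label{eq:key}
\E G-\Psi(P)=\Psi(P)\,\E\big[(w_P(r)-w_{G_J}(r))\,YY\tp G_J\big]+O(1/n).
\end{equation}
The remainder is $\Psi(P)\E[w_P(r)YY\tp(G-G_J)]$. By Lemma \ref{lem:conc}(a), its norm is at most $\sum_i\lambda_i\|\E(G-G_i)\|\le\tau^2$.

Take $P=\E G$. Jensen's inequality gives $P\succeq(1+K)^{-1}I$, so $w_P(r)|r|^2\le1+K$. Also
\[
|w_P(r)-w_{G_J}(r)|\le w_P(r)\,|r\tp(G_J-P)r| .
\]
By Lemma \ref{lem:conc}(a), applied given $(J,Y)$, the right side has $L^2$ norm at most $C\tau$. Now \eqref{eq:key}, \eqref{eq:linY} and H\"older's inequality give $\|P-\Psi(P)\|\le Cn^{-1/2}$. On matrices between $(1+K)^{-1}I$ and $I$, the metric $d_T$ is equivalent to the operator norm. We conclude from $d_T(P,Q)\le d_T(P,\Psi(P))/(1-\kappa)$.

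(c) Here and below we write
\[
\sT=\sT_Q,\qquad w=w_Q(r),\qquad y=\hat Y/\sqrt n,\qquad M_\psi=\E[\psi\hat Y\hat Y\tp].
\]
Then $y\tp Qy\le1$, $|y|^2\le1+K$ and $\|M_\psi\|\le K\|\psi\|_2$. Moreover
\begin{equation}\label{eq:Kform}
\cK\psi=y\tp QM_\psi Qy,\qquad\langle\psi,\cK\psi\rangle=n^{-1}\tr\big[(Q^{1/2}M_\psi Q^{1/2})^2\big]\ge0 .
\end{equation}
Since $Q\sT Q=Q-Q^2\preceq\kappa Q$, we have $\cK1\le\kappa$. The kernel $k^2$ is symmetric and nonnegative, so Schur's test gives the norm bounds.
\end{proof}

We record three consequences. Let $u,u'$ be bounded vector-valued functions of $(J,Y)$, and let $M$ be a bounded deterministic matrix. Lemmas \ref{lem:conc}(a) and \ref{lem:first}(b) give
\begin{equation}\label{eq:F1}
\|u\tp(G-Q)u'\|_m+\|u\tp(G_J-Q)u'\|_m\le Cn^{-1/2}.
\end{equation}
By \eqref{eq:gdiff}, $\E|Y\tp M(G-G_J)x|^2\le C\sum_i\lambda_i^2$. This variable is also bounded in $L^q$, so
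\begin{equation}\label{eq:F2}
\|Y\tp M(G-G_J)x\|_4\to0 .
\end{equation}
Finally, with $U=y\tp(G_J-Q)y$,
\begin{equation}\label{eq:F3}
w=(1+U)\,w_{G_J}(r),\qquad|U|\le C,\qquad\|U\|_m\le Cn^{-1/2}.
\end{equation}

We also need two overlapping samples. Fix $s\in[0,1]$, and let $\chi_i$ be independent Bernoulli$(s)$ variables, independent of everything else. Put $\tilde Y_i=Y_i$ if $\chi_i=1$, and let $\tilde Y_i$ be a fresh copy of $Y_i$ otherwise. A tilde marks quantities computed from this second sample. Put
\[
b=\hat Y\tp Gx,\qquad\tilde b=\hat Y\tp\tilde Gx,\qquad\sH_s=\E[b\tilde b\mid J,Y],\qquad h_s=(1-s\cK)^{-1}a^2 .
\]

\begin{lemma}\label{lem:two}
We have $\|\sH_s-h_s\|_2\to0$.
\end{lemma}

\begin{proof}
Let $\|\psi\|_2\le1$ and $M=M_\psi$. Then $\langle\psi,\sH_s\rangle=\E x\tp\tilde GMGx$. Substituting $G=Q+Q(\sT-S)G$ gives
\begin{equation}\label{eq:three}
\langle\psi,\sH_s\rangle=\E x\tp\tilde GMQx+\E\big[w\,(x\tp\tilde GMQY)(Y\tp Gx)\big]-\E x\tp\tilde GMQSGx .
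\end{equation}
The first term is $\langle\psi,a^2\rangle+o(1)$, by Lemma \ref{lem:first}(b).

Extend $(J,Y)$ to $(J,Y,\tilde Y,\chi)$, independent of both samples, so that given $J=i$ the last three entries have the law of $(Y_i,\tilde Y_i,\chi_i)$. Put $\tilde r=\tilde Y/\sqrt n$. Applying \eqref{eq:SM} to both $G$ and $\tilde G$, we get
\begin{align*}
\E x\tp\tilde GMQSGx={}&\E\big[w_{G_J}(r)(x\tp\tilde G_JMQY)(Y\tp G_Jx)\big]\\
&-\E\big[\zeta\,w_{G_J}(r)(x\tp\tilde G_J\tilde Y)(Y\tp G_Jx)\big],
\end{align*}
where $\zeta=w_{\tilde G_J}(\tilde r)\,\tilde r\tp\tilde G_JMQr$. By \eqref{eq:F2}, \eqref{eq:F3} and uniform integrability, the first expectation equals the middle term of \eqref{eq:three} up to $o(1)$. We study $\zeta$ on the two events defined by $\chi$.

On $\{\chi=0\}$, the vector $w_{\tilde G_J}(\tilde r)\tilde G_J\tilde r$ has norm at most $1$ and is independent of $Y$ given $J$. So $\|(1-\chi)\zeta\|_q\le Cn^{-1/2}$.

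On $\{\chi=1\}$, we have $\zeta=y\tp\tilde G_JMQy/(1+y\tp(\tilde G_J-Q)y)$. By \eqref{eq:F1} and \eqref{eq:Kform}, $\chi(\zeta-\cK\psi)\to0$ in probability. On the same event, for $r\ne0$ and $e=r/|r|$,
\[
|\zeta|\le\frac{K}{e\tp\tilde G_Je}\le K\,e\tp\tilde G_J^{-1}e\le K\Big(1+\sum_j(e\tp\tilde r_j)^2\Big).
\]
The right side has $L^m$ norm at most $K(1+K)$.

Thus $\zeta$ is bounded in $L^m$. So is the product of the two linear forms that multiplies it. As $m>2$, the integrand is uniformly integrable. Using \eqref{eq:F2} and \eqref{eq:F3} again, we find that its expectation is
\[
\E[\chi\,(\cK\psi)\,b\tilde b]+o(1)=s\langle\cK\psi,\sH_s\rangle+o(1).
\]
We have shown that $\langle\psi,(1-s\cK)\sH_s-a^2\rangle\to0$ for every sequence of $\psi$ in the unit ball. Lemma \ref{lem:first}(c) completes the proof.
\end{proof}

\subsection{Checking the heuristics: proof of Theorem \ref{thm:mv}}

Put $\cR=(1-\cK)^{-1}$, and define the symmetric bilinear form
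\[
\Gamma(\phi,\psi)=\langle\cR\phi,(1-\Pi)\cR\psi\rangle+2\langle\phi,(\cR-1)\psi\rangle .
\]
Then $v=\Gamma(a^2,a^2)$, so $0\le v\le C$. We write $a_x$ and $\beta_x$ when the dependence on $x$ matters. Note that $k(Y,Z)=a_y(Z)$ is a linear form in $\hat Z$ with a bounded coefficient vector. So H\"older's inequality gives $|\beta|\le C$. Also
\[
\beta_x=n^{-3/2}\big|\E[a_x(Y)(Q^{1/2}\hat Y)^{\otimes3}]\big|^2\ge0 .
\]

\subsubsection{On the variance}

We start from a standard interpolation formula; see \cite{Cha14} for this circle of ideas. Let $f=\sum_If_I$ be the Hoeffding decomposition over subsets $I$ of $\{1,\dots,n\}$. Let $f^{(i)}$ be $f$ evaluated on the second sample, with $\tilde Y_i$ reset to $Y_i$. Orthogonality gives $\E\Cov_i(f,f^{(i)})=\sum_{I\ni i}s^{|I|-1}\E f_I^2$. Summing over $i$ and integrating over $s$ yields $\Var f$. By \eqref{eq:SM}, this says that
\begin{equation}\label{eq:interp}
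n\Var f=\int_0^1\E\langle\phi,(1-\Pi)\tilde\phi\rangle\,ds,\qquad\phi=w_{G_J}(r)(Y\tp G_Jx)^2 .
\end{equation}
Here $\tilde\phi$ is defined with $\tilde G_J$ and the same $(J,Y)$. The inner product and $\Pi$ act on $(J,Y)$, with the samples fixed. The integrand is bounded, so it suffices to evaluate it for fixed $s$.

By \eqref{eq:F2} and \eqref{eq:F3}, $\phi-b^2\to0$ in probability. It is bounded in $L^m$, so it tends to $0$ in $L^2$. The integrand in \eqref{eq:interp} is therefore
\[
\E[b^2\tilde b^2]-\E\langle\Pi b^2,\Pi\tilde b^2\rangle+o(1).
\]

\noindent$\bullet$ \textbf{The second term.}
At $J=i$, $\Pi b^2$ is a quadratic form in $Gx$ with a deterministic matrix of norm at most $n\lambda_i$. Lemma \ref{lem:conc}(c) gives
\[
\E\|\Pi b^2-\Pi\sH_1\|_2^2\le C\tau^2\,\frac1n\sum_i(n\lambda_i)^2\le C/n .
\]
The same holds for $\tilde b$. By Lemma \ref{lem:two}, $\E\langle\Pi b^2,\Pi\tilde b^2\rangle=\|\Pi h\|_2^2+o(1)$.

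\medskip\noindent$\bullet$ \textbf{Gaussian computations.}
Let $(N_1,N_2)$ be Gaussian given $(J,Y)$, with the same conditional mean and covariance as $(b,\tilde b)$. Fix real numbers $c,\tilde c$ and condition on $(J,Y)$. Then
\[
cb+\tilde c\tilde b=\sqrt n\,\big(c\,y\tp Gx+\tilde c\,y\tp\tilde Gx\big).
\]
Since $|y|^2\le1+K$, the expression in parentheses is a fixed multiple of a mixture, with $\omega_i=(Y_i,\tilde Y_i)$. By Corollary \ref{cor:cf}, the conditional characteristic functions of $(b,\tilde b)$ and $(N_1,N_2)$ at $(c,\tilde c)$ differ by $o(1)$, uniformly in $(J,Y)$. So do the unconditional ones.

Both pairs are bounded in $L^q$, and $q>4$. Hence they are tight, they have the same subsequential limits, and their fourth powers are uniformly integrable. It follows that $\E b^2\tilde b^2=\E N_1^2N_2^2+o(1)$. Given $(J,Y)$, the variables $N_1,N_2$ have a common mean whose square is $\sH_0$, second moments $\sH_1$ and mixed moment $\sH_s$. Wick's formula and Lemma \ref{lem:two} give
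\[
\E N_1^2N_2^2=\E\big[\sH_1^2+2\sH_s^2-2\sH_0^2\big]=\|h\|_2^2+2\|h_s\|_2^2-2\|a^2\|_2^2+o(1).
\]
By the spectral theorem, $\int_0^1(1-s\cK)^{-2}ds=\cR$, so $\int_0^1\|h_s\|_2^2\,ds=\langle a^2,h\rangle$. Inserting these results in \eqref{eq:interp}, we obtain
\begin{equation}\label{eq:var}
n\Var(x\tp Gx)=\Gamma(a_x^2,a_x^2)+o(1),
\end{equation}
uniformly for bounded $x$. This is the variance formula.

Replace $x$ by $u+cx$ in \eqref{eq:var}. The difference of the two main terms is a polynomial of degree at most four in $c$, and it tends to $0$ uniformly on $[-1,1]$. So its linear coefficient tends to $0$. Thus, uniformly for bounded $u$ and $x$,
\begin{equation}\label{eq:cov}
n\Cov(u\tp Gu,u\tp Gx)=\Gamma(a_u^2,a_ua_x)+o(1).
\end{equation}

\subsubsection{On the mean}

Put $D=\sqrt n(\E G-Q)$ and $d(Y)=y\tp Dy$. Both are bounded, by Lemma \ref{lem:first}(b). We must show that $x\tp Dx=\beta_x+o(1)$.

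Use \eqref{eq:key} with $P=Q$. By \eqref{eq:F3},
\[
w-w_{G_J}(r)=wU-w_{G_J}(r)U^2,\qquad\|U^2\|_2\le C(\E|U|^m)^{1/2}=O(n^{-m/4})=o(n^{-1/2}).
\]
Hence $x\tp Dx=\sqrt n\,\E[a\,U\,\hat Y\tp G_Jx]+o(1)$. We may replace $G_J$ by $G$ in the last factor, by \eqref{eq:F2}. We may do the same in $U$, because $\|y\tp(G-G_J)y\|_2\le C\max_i\lambda_i=o(n^{-1/2})$. Conditioning on $Y$ then gives
\[
x\tp Dx=\E\big[a\,d\,\hat Y\tp(\E G)x\big]+n\,\E\big[a\Cov(y\tp Gy,y\tp Gx\mid Y)\big]+o(1).
\]
The first term is $\langle a^2,d\rangle+o(1)$. By \eqref{eq:cov}, the second is $\E[a(Y)\Gamma(\phi_Y,\psi_Y)]+o(1)$, where
\[
\phi_Y(Z)=k(Y,Z)^2,\qquad\psi_Y(Z)=k(Y,Z)\,a(Z).
\]

\noindent$\bullet$ \textbf{Only the cubic kernel survives.}
We have $\|\phi_Y\|_2\le C$. Using $\cR=1+\cR\cK$ in the definition of $\Gamma$, we get
\[
|\Gamma(\phi_Y,\psi_Y)-\langle\phi_Y,\psi_Y\rangle|\le C\big(\|\cK\psi_Y\|_2+\|\Pi\psi_Y\|_2\big).
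\]
Both functions on the right are linear in $y$:
\[
(\cK\psi_Y)(z)=y\tp\E\big[k(z,Z)^2a(Z)Q\hat Z\big],\qquad(\Pi\psi_Y)(j)=y\tp\E\big[a(Z)Q\hat Z\mid J'=j\big].
\]
By H\"older's inequality, the two coefficient vectors have norms at most $C$ and $Cn\lambda_j$. For deterministic $u$ we have $\E(y\tp u)^2\le K|u|^2/n$. Hence
\[
\E\|\cK\psi_Y\|_2^2+\E\|\Pi\psi_Y\|_2^2\le C/n .
\]
Since $\E[a(Y)\langle\phi_Y,\psi_Y\rangle]=\beta_x$, we conclude that, uniformly for bounded $x$,
\begin{equation}\label{eq:Deq}
x\tp Dx=\langle a_x^2,d\rangle+\beta_x+o(1).
\end{equation}

\noindent$\bullet$ \textbf{Control of $d$.}
Apply \eqref{eq:Deq} with $x$ equal to each possible value of $y$. This gives $d=\cK d+\beta_y+o(1)$, uniformly. Now $\beta_x$ is a nonnegative quadratic form in $x$, and $\E yy\tp=\sT/n$. Therefore
\[
\|\beta_y\|_1=\E\beta_y=n^{-1/2}\,\E\big[(y\tp Q\sT Q\hat Z)\,k(Y,Z)^3\big]\le Cn^{-1/2}.
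\]
As $\cK$ has norm at most $\kappa$ on $L^1$, it follows that $\|d\|_1\to0$. Since $d$ is bounded, $\|d\|_2\to0$. So \eqref{eq:Deq} gives $x\tp Dx=\beta_x+o(1)$.

\medskip
The formulas for the mean and variance, with Corollary \ref{cor:cf}, give the convergence in L\'evy distance. For \eqref{eq:mom}, run the proof of Lemma \ref{lem:conc}(a) with exponent $q'/2>k$. It shows that $\sqrt n(f-\E f)$ is bounded in $L^{q'/2}$, and uniform integrability finishes the proof.\qed

\subsection{On the rate of convergence: proof of Theorem \ref{thm:rate}}

\noindent$\bullet$ \textbf{The upper bound.}
Take $\lambda_i=K/n$. For $|u|=1$, the Cauchy--Schwarz inequality and $1/w\le1+|Y|^2/n$ give
\[
K^{-2}\le\big(\E(u\tp Y)^2\big)^2\le u\tp\sT u\ \E\big[(u\tp Y)^2(1+|Y|^2/n)\big]\le(K+K^3)\,u\tp\sT u .
\]
So $\sT\succeq cI$. The kernel of $\cK$ is nonnegative and $p\ge n/K$. Consequently
\[
\E h\ge\E a^2=x\tp Q\sT Qx\ge c,\qquad\langle1,\cK1\rangle=n^{-1}\tr[(Q\sT)^2]\ge c .
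\]
On the other hand,
\[
v=\Var h+2\langle(1-\cK)h,\cK h\rangle\ge\Var h+2(1-\kappa)\|\cK^{1/2}h\|_2^2 .
\]
It follows that
\[
c\le(\E h)\,\|\cK^{1/2}1\|_2\le\|\cK^{1/2}h\|_2+\|h-\E h\|_2\le C\sqrt v .
\]
By Theorem \ref{thm:mv}, $\sigma^2\ge c/n$ for $n\ge n_0$. Both terms in \eqref{eq:BE} are then $O(n^{1-m/2})=O(n^{-(q-4)/4})$.

\medskip\noindent$\bullet$ \textbf{The lower bound.}
Take $p=n\ge2$ and a unit vector $x$. Let $\xi=2\iota+\sqrt n\,\iota'$, where $\iota,\iota'$ are independent Bernoulli variables with parameters $1/2$ and $n^{-q/4}$. If $\xi>0$, let $Y=\pm\sqrt\xi\,x$, with a fair sign. If $\xi=0$, let $Y$ be standard Gaussian in $x^\perp$. Since $\E\xi^{q/2}\le C$, condition \eqref{eq:iid} holds with a fixed $K$.

The vector $x$ is an eigenvector of $S$, and $f=1/(1+n^{-1}\sum_i\xi_i)$. Hence
\[
W:=4\sqrt n\,(\tfrac12-f)=\frac{\Xi}{1+\Xi/(2\sqrt n)},\qquad\Xi=\frac{2B_1-n}{\sqrt n}+B_2,
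\]
where $B_1$ and $B_2$ are independent binomial variables with parameters $(n,1/2)$ and $(n,n^{-q/4})$.

If $q=4$, then $W$ converges in law to the sum of a standard normal variable and an independent Poisson$(1)$ variable. This limit is not normal, so the distance to the normal family stays bounded below.

If $q=6$, the event $\{B_1=\lfloor n/2\rfloor,\,B_2=0\}$ gives $f$ an atom of mass at least $cn^{-1/2}$.

If $4<q<6$, put $\pi_n=n^{1-q/4}$. Then $\pi_n\to0$ and $n^{-1/2}=o(\pi_n)$. The classical Berry--Esseen theorem for $B_1$ gives, for $|z|\le1$,
\[
\P(W\le z)=\E\Phi(z-B_2)+O(n^{-1/2})=\Phi(z)+\pi_n\big(\Phi(z-1)-\Phi(z)\big)+o(\pi_n).
\]
Suppose that, along a subsequence, this equals $\Phi(\alpha_nz+\alpha_n')+o(\pi_n)$. The points $z=0$ and $z=1$ show that $\alpha_n-1$ and $\alpha_n'$ are $O(\pi_n)$. Dividing by $\pi_n$ and passing to a further subsequence gives
\[
\Phi(z-1)-\Phi(z)=(c_1+c_2z)\,\Phi'(z)
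\]
on $[-1,1]$, and hence on $\R$ by analyticity. This is impossible, since the ratio of the left side to $\Phi'(z)$ grows exponentially in absolute value as $z\to\infty$.\qed

\section{Relevance to statistical problems}

\subsection{Optimization problems and ridge regression}

Consider the allocation that minimizes $u\tp(\cS+A)u$ subject to $u\tp x=1$. Its estimated risk is $1/f$. If the true covariance is $\Sigma$, its realized risk is
\[
x\tp(\cS+A)^{-1}\Sigma(\cS+A)^{-1}x\,/f^2 .
\]
Normalize $x\tp A^{-1}x=1$, assume \eqref{M}, and suppose that $\|A^{-1/2}\Sigma A^{-1/2}\|$ is bounded. By Subsection \ref{sec:setup} and Corollary \ref{cor:cf}, the numerator and $f$ are jointly asymptotically normal around their means, on the scale $n^{-1/2}$, with a possibly degenerate covariance. Since $\E f\ge1/(1+K)$, the delta method extends this to the two risks.

The squared bias of ridge regression is a form of the same type as the numerator. Joint normality also holds across finitely many penalties and fixed subsamples. For the log-normal data of \cite[Section 3.2.2]{EK}, the bound on $b_L$ proved there is the only distributional input required.

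\subsection{When quadratic forms do concentrate}

Suppose that the $Y_i$ are i.i.d.\ with $\E YY\tp=\Sigma$, that \eqref{M} holds, that $p\le Kn$, and that
\[
\sup_{\|M\|\le1}\E|Y\tp MY-\tr(M\Sigma)|=o(n).
\]
Put $\gamma=1/(1+\tr(Q\Sigma)/n)$ and $\nu=\gamma^2\tr[(Q\Sigma)^2]/n$. Then $w-\gamma\to0$ in probability, so $\|Q-(I+\gamma\Sigma)^{-1}\|\to0$. This recovers the first order equivalent of \cite{EK}.

By \eqref{eq:Kform}, for $\|\psi\|_2\le1$ the function $\cK\psi$ is bounded and is close to a constant in probability. Hence $\|(1-\Pi)\cK\|\to0$. Since $\cK$ is self-adjoint and $\langle1,\cK1\rangle=\nu+o(1)$, we get $\|\cK-\nu\Pi\|\to0$. Formula \eqref{eq:bv} becomes
\[
v=\gamma^2\Big[\Var\big((x\tp QY)^2\big)+\frac{2\nu}{1-\nu}\,(x\tp Q\Sigma Qx)^2\Big]+o(1).
\]
In this case the variance depends on the distribution only through $\Sigma$ and one fourth moment.

\subsection{Geometric sensitivity at second order}

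Let $p=1+\binom l2$ with $p/n\to\varrho\in(0,\infty)$, let $A=I$, and let $x$ be the first basis vector. We compare two i.i.d.\ models built from independent fair signs:
\[
\text{(I)}\quad Y=(\epsilon_1,\dots,\epsilon_p),\qquad\qquad\text{(II)}\quad Y=\epsilon_0\big(1,(\epsilon_i\epsilon_j)_{1\le i<j\le l}\big).
\]
Model (II) is a design with an intercept and all pairwise interactions. The sign $\epsilon_0$ centers it and does not affect $S$. Both models are isotropic with $|Y|^2=p$. Both satisfy \eqref{eq:iid} with $q=6$, because a polynomial of degree at most two in independent signs satisfies $\|\cdot\|_6\le5\|\cdot\|_2$ \cite[Theorem 9.21]{OD}.

In both models $Q=\alpha I$, where $\alpha=1/(1+\gamma)$ and $\gamma=1/(1+\alpha p/n)$. The functions $a^2=\gamma\alpha^2$ and $\cK1=\nu=\gamma^2\alpha^2p/n$ are constant. So the two models also share
\[
v=2\gamma^2\alpha^4\nu/(1-\nu).
\]
However, $\beta=\gamma^4\alpha^5n^{-3/2}\,\E[(x\tp Y)(x\tp Z)(Y\tp Z)^3]$. In model (I) the expectation is $3p-2$, so $\beta\to0$. In model (II) each triangle of indices contributes $6$, and the expectation is
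\[
\E\Big(1+\sum_{i<j}\epsilon_i\epsilon_j\Big)^3=3p-2+l(l-1)(l-2).
\]
Hence $\beta=(2\varrho)^{3/2}\gamma^4\alpha^5+o(1)$. For $\varrho=1$, both $\alpha$ and $\gamma$ tend to $(\sqrt5-1)/2$, and $\beta/\sqrt v$ tends to about $0.27$. A test centered as for independent coordinates is thus off by about a quarter of a standard deviation in model (II), however large $n$ is.

\section{Conclusion}

Independence of the observations and $q>4$ bounded moments of their projections determine the second order behavior of $x\tp(\cS+A)^{-1}x$. The fluctuations are Gaussian, with an optimal Berry--Esseen rate, and the geometry of the data enters their limit only through $Q$, $\beta$ and $v$.

Some questions remain. The Berry--Esseen rate is proved for the statistic standardized by its exact mean and variance, and we give no rate for the remainders in Theorem \ref{thm:mv}. For forms with two inverses and for smooth matrix functions, we prove the normal approximation but do not compute the mean and variance. Estimating $\beta$ and $v$ from the data is also left open.

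\begin{thebibliography}{99}\small
\bibitem{BMP} Z.~D. Bai, B.~Q. Miao and G.~M. Pan. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35 (2007), 1532--1572.
\bibitem{Boe} M. Boedihardjo. Limit distributions of sample covariance matrices are compound free Poisson. arXiv:1511.00049.
\bibitem{Bol} E. Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66 (1984), 379--386.
\bibitem{Cha08} S. Chatterjee. A new method of normal approximation. \emph{Ann. Probab.} 36 (2008), 1584--1610.
\bibitem{Cha14} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{CGS} L.~H.~Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{CM} C. Cheng and A. Montanari. Dimension free ridge regression. \emph{Ann. Statist.} 52 (2024).
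\bibitem{Cho} C. Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv:2211.13044.
\bibitem{CHBH} J. Cui, J. Hu, Z. Bai and G. Hu. On the rate of convergence in the CLT for LSS of large-dimensional sample covariance matrices. arXiv:2506.02880.
\bibitem{Dav} E.~B. Davies. \emph{Spectral Theory and Differential Operators}. Cambridge University Press, 1995.
\bibitem{EK} N. El Karoui and H. K\"osters. Geometric sensitivity of random matrix results: consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.
\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
\bibitem{KY} A. Knowles and J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169 (2017), 257--352.
\bibitem{LRP} R. Lachi\`eze-Rey and G. Peccati. New Berry--Esseen bounds for functionals of binomial point processes. \emph{Ann. Appl. Probab.} 27 (2017), 1992--2031.
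\bibitem{LLW} W. Li, Z. Li and Q. Wang. On eigenvector statistics of large-dimensional sample covariance matrices with applications. arXiv:2610.12928.
\bibitem{Lou} C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.
\bibitem{LC} C. Louart and R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.
\bibitem{MM} R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
\bibitem{MS} T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
\bibitem{NLLM} C. Niu, Z. Liao, Z. Ling and M.~W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.
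\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PZ} G.~M. Pan and W. Zhou. Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. \emph{Ann. Appl. Probab.} 18 (2008), 1232--1270.
\bibitem{Sil} J.~W. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} 55 (1995), 331--339.
\bibitem{Tho} A.~C. Thompson. On certain contraction mappings in a partially ordered vector space. \emph{Proc. Amer. Math. Soc.} 14 (1963), 438--443.
\bibitem{Yang} F. Yang. Linear spectral statistics of eigenvectors of anisotropic sample covariance matrices. arXiv:2005.00999.
\end{thebibliography}

\end{document}
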